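# Somatic Voltage Clamp Determines the Statistics of Local Synaptic Conductance on a Passive Cable without Repeated Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Measuring synaptic conductance *in vivo* faces two obstacles. A somatic electrode does not clamp the dendrite, and the input changes from trial to trial, so no input is ever seen under two commands. We show that exact identification survives both obstacles in passive cable models. Let the conductance be a random process of bounded total size whose law does not depend on the command, and let each trial give one sweep under ideal voltage clamp. For a neuron with one primary dendrite, we prove that the distributions of the sweeps, over all smooth commands, determine the entire law of the local total conductance between the soma and the first branch point or tip. The conductance may be strong, distributed in space, and arbitrarily correlated in space and time. The proof gives an explicit reconstruction formula. On any known tree with finitely many known synaptic sites at distinct electrotonic distances, the same data determine the joint law of all local conductances. If trials start at rest, noise has mean zero and a mild onset condition holds, they also determine which sites are excitatory and which are inhibitory. Neither a single trial nor trial averages suffice in general. These are identifiability results, and no bound on the number of trials is claimed.

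## Introduction

The response of a neuron depends on how much excitation and inhibition it receives, where they arrive, and how they fluctuate together. These quantities are usually inferred at the soma [1, 2]. The cell is treated as a point, so that at holding potential $V$ the synaptic current is

$$I_{\rm syn}=-(G_E+G_I)V+G_E\varepsilon_E+G_I\varepsilon_I. \tag{1}$$

The stimulus is repeated at several values of $V$, and the conductances are read from the slope and intercept of this line.

The first difficulty is the space clamp effect [3–5]. Li, Zhang, Zhou and Cai [6] showed that on a dendrite the slope in (1) is wrong even for weak input, whereas the intercept remains correct to first order. Their intercept method therefore measures an effective conductance at the soma; see also [7]. Wang, McLaughlin, Zhou and Li [8] give approximate methods for both local and effective conductances. The earlier voltage jump method [9] estimates the time course of a local conductance.

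The second difficulty is that these procedures combine sweeps which are assumed to share one input. In an active network they do not. Methods designed for fluctuating input use rapidly alternating commands [10, 11] or a stochastic model of the conductances [12], but they are derived from lumped circuit models.

The mathematical literature makes a similar assumption. Uniqueness theorems for time-dependent parabolic coefficients, such as [13, 14], apply infinitely many boundary inputs to the same coefficient. For random elliptic coefficients, Cârstea [15] notes that deterministic uniqueness passes to probability laws if the law of the whole boundary operator is known. One sweep per trial does not directly supply that law. For example, a uniformly random rotation of the plane and a uniformly random reflection give the same output distribution for every input vector.

Here we treat both difficulties together, for a passive dendrite with bounded conductance. We first show that single trials and trial averages are insufficient. We then introduce a *volume method*, which measures the volume of the set of commands that nearly null several readouts of the current. This volume can be estimated from independent trials, and it equals the mean reciprocal determinant of a response matrix. For suitable brief commands, the logarithm of that determinant converges to a linear functional of the local conductance, with no assumption that the conductance is weak. This yields the law of the total conductance on the trunk of a neuron with one primary dendrite (Theorem 1). Finally, we treat arbitrary known trees with finitely many synapses at distinct electrotonic distances (Theorem 2).

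## Methods

*The neuron model*

The dendrite is a finite tree $\mathcal T$ of passive cylinders, rooted at the soma $o$. Length is electrotonic, time is in units of the membrane time constant, and $d(x)$ is the distance from $o$. Integrals in $dx$, and the norm $\|\cdot\|$ of $L^2(\mathcal T)$, carry on each edge the usual constant weight proportional to (diameter)$^{3/2}$.

If only one edge meets the soma, we call it the *trunk*, identify it with $[0,L]$ and give it weight one. The ball-and-stick neuron of [6] consists of a soma and a trunk.

During a trial $0<t<T$, the potential relative to rest obeys

$$v_t=v_{xx}-v-g_E(v-\varepsilon_E)-g_I(v-\varepsilon_I),\qquad v(o,t)=V(t), \tag{2}$$

with continuity and conservation of current at all other vertices, and $\varepsilon_I<0<\varepsilon_E$.

The conductances $g_q(dx,t)$, $q=E,I$, are nonnegative measures on $\mathcal T\setminus\{o\}$, measurable in $t$. Thus both point synapses and densities are allowed. We assume that the total conductance $g=g_E+g_I$ satisfies

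$$g(\mathcal T,t)\le M$$

for a nonrandom constant $M$, which may be arbitrarily large. This covers the synaptic trains of [6] when amplitudes are bounded and presynaptic spikes have a refractory period.

Since $H^1(\mathcal T)\subset C(\mathcal T)$, variational theory [16] gives a unique weak solution. It obeys the comparison principle and, as a limit of Galerkin approximations, depends measurably on the conductances. The clamp current is

$$I_{\rm inj}=C_sV'+G_sV-v_x(o,t).$$

Here $C_s$ and $G_s$ are the somatic capacitance and leak, and $v_x(o,t)$ is the weighted sum of derivatives along the edges leaving $o$, understood weakly.

*The recording model*

Write the command as $V=e^{-t}f$ with $f\in C_c^\infty(0,T)$. A sweep is read through test functions $h\in C_c^\infty(0,T)$, by $Y(h)=-\int e^th\,I_{\rm inj}\,dt$ plus any additive recording noise. Let $u$ and $z$ solve

$$\begin{aligned}u_t&=u_{xx}-gu,& u(o,t)&=f(t),& u(\cdot,0)&=0,\\ -z_t&=z_{xx}-gz,& z(o,t)&=h(t),& z(\cdot,T)&=0.\end{aligned} \tag{3}$$

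By linearity,

$$Y(h)=K_g(h,f)+\beta(h). \tag{4}$$

The slope $K_g(h,f)$ is $\int h\,u_x(o,t)\,dt$ plus a somatic term. That term does not involve $g$, and it vanishes when $f$ and $h$ have disjoint supports. The intercept $\beta$ collects the synaptic drive, the initial state and the noise.

Each trial draws a new pair $(g,\beta)$ from a law that does not depend on $f$. No independence between $g$ and $\beta$ is assumed. The **sweep statistics** are the laws of $Y$, one for each command $f$. They contain no joint observation of two commands. A quantity is *determined* if any two models with the same sweep statistics give it the same value.

*Basic identities*

By causality, $K_g(h,f)=0$ if $h$ is supported before $f$. If both are supported in an interval, $K_g(h,f)$ depends only on $g$ during that interval. Differentiating inner products of forward and backward solutions gives

$$K_g(h,f)=\langle z(t),u(t)\rangle\quad\text{if $f$ is supported before $t$ and $h$ after $t$}, \tag{5}$$

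$$K_{\tilde g}(h,f)-K_g(h,f)=\iint u\tilde z\,(g-\tilde g)(dx,t)\,dt, \tag{6}$$

where $\tilde z$ is the backward solution for $\tilde g$. In particular, $K_g(h,f)$ is bounded uniformly in $g$. For a noiseless trial starting at rest, the same calculation gives

$$\beta(h)=\sum_q\varepsilon_q\iint e^tz\,g_q(dx,t)\,dt. \tag{7}$$

Finally, let $u_t=u_{xx}-gu+F$, and let $\rho$ be a Lipschitz weight such that $\rho u$ vanishes at $o$. Testing with $\rho^2u$ gives

$$\frac12\frac{d}{dt}\|\rho u\|^2+\|(\rho u)_x\|^2+\int(\rho u)^2dg=\int(\rho\rho_t+\rho_x^2)u^2dx+\langle F,\rho^2u\rangle. \tag{8}$$

## Results

### Failure of single trials and trial averages

We begin with three obstructions, which show what a positive result can assert.

**Proposition 1.** *Consider the ball-and-stick neuron, with noiseless trials starting at rest. In (a) and (b), let $g_E,g_I$ have densities bounded above and away from zero on some open space-time rectangle.*

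*(a) For each command, a pair of conductances with a different total gives the same sweep.*

*(b) A pair with the same total and a different $g_E$ gives the same sweep for every command.*

*(c) There are two input laws, with different mean total conductances on $(0,L)$, whose mean sweeps agree for every command.*

*Proof.* Let $w\ne0$ be a small smooth function supported in the rectangle.

For (a), add $w(\varepsilon_I-v)$ to $g_E$ and $w(v-\varepsilon_E)$ to $g_I$. The bounded function $v$ still solves (2), and the total changes by $w(\varepsilon_I-\varepsilon_E)$.

For (b), add $(w_t-w_{xx}+w+gw)/(\varepsilon_E-\varepsilon_I)$ to $g_E$ and subtract it from $g_I$. Every solution $v$ becomes $v+w$, which is unchanged near the soma.

For (c) we use the double commutation transformation [17]. Let $g_0=dx+\delta_L$. Choose a normalized eigenfunction $\varphi$ with

$$-\varphi''+\varphi=\mu\varphi,\qquad \varphi(0)=0,\qquad \varphi'(L)+\varphi(L)=0.$$

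Put $\Phi(x)=\int_0^x\varphi^2$, $\theta=1+\gamma\Phi$ and $p=\gamma\varphi/\theta$. For small $|\gamma|$, the conductance

$$g_\gamma=q_\gamma\,dx+\Big(1+\frac{\gamma\varphi(L)^2}{1+\gamma}\Big)\delta_L,\qquad q_\gamma=1-2(\log\theta)'',$$

is positive.

Let $u$ solve (3) for $g_0$, and put $U=\int_x^L\varphi u$. Then

$$U_t=\varphi'u-\varphi u_x-\mu U,\qquad -p''+q_\gamma p=\mu p.$$

These give $(\partial_t-\partial_x^2+q_\gamma)(pU)=2(\log\theta)''u$. Hence $u+pU$ solves (3) for $g_\gamma$, including the condition at $L$.

Its derivative at the soma is $u_x(0,t)+\gamma\varphi'(0)U(0,t)$, which is affine in $\gamma$. A fair choice between $g_\gamma$ and $g_{-\gamma}$ therefore has the same mean slope as $g_0$. Its mean density is $1-(\log(1-\gamma^2\Phi^2))''$, which is not identically one. Splitting each total so that $\varepsilon_Eg_E+\varepsilon_Ig_I=0$ makes all intercepts vanish. ∎

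An elliptic counterpart of (c) appears in [15].

### The volume method

Assume that the neuron has one primary dendrite. For $0<a<L$, define

$$X(a,t)=\frac12\int_0^a(a-x)\,g(dx,t),\qquad\text{so that}\qquad g=2\,\partial_a^2X\ \text{ on }(0,L). \tag{9}$$

The following formula is proved in the next subsection.

**Proposition 2.** *Let $0<a<L$ and $\delta=a^2/(8n)$. For all large $n$ there are waveforms $f_0,\dots,f_{n-1}\in C_c^\infty(-\delta,0)$ and $h_0,\dots,h_{n-1}\in C_c^\infty(0,\delta)$, depending only on $a,n,L,M$, with the following property. The matrix*

$$A_n(a,t)=\big[K_g\big(h_i(\cdot-t),f_j(\cdot-t)\big)\big]_{0\le i,j<n}$$

*has positive determinant, and $\log\det A_n$ is bounded uniformly in $n$, $t$ and $g$. For every $g$,*

$$\int_\delta^{T-\delta}\big|\log\det A_n(a,t)+X(a,t)\big|\,dt\longrightarrow0.$$

The columns of $A_n$ are the responses of one input to $n$ different commands, so the matrix is never observed. Its reciprocal determinant can nevertheless be averaged.

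Fix depths $a_1,\dots,a_m\in(0,L)$ and distinct times $t_1,\dots,t_m\in(0,T)$. Let $f_{rj}$ and $h_{ri}$ be the waveforms for $a_r$, centered at $t_r$. For large $n$, their $m$ time windows are disjoint and lie in $(0,T)$. For $\alpha\in\mathbb R^{mn}$, let $\mathbb P_\alpha$ be the law of a sweep under the single command $f=\sum_{r,j}\alpha_{rj}f_{rj}$. Define

$$\mathcal V_n(t_1,\dots,t_m)=\int_{\mathbb R^{mn}}\mathbb P_\alpha\Big(|Y(h_{ri})|\le\tfrac12\ \text{ for all }r,i\Big)\,d\alpha .$$

This quantity depends only on the sweep statistics.

**Theorem 1.** *In the model of the Methods, suppose that the neuron has one primary dendrite, with trunk $[0,L]$. Then*

$$\mathcal V_n(t_1,\dots,t_m)\longrightarrow\mathbb E\exp\Big(\frac12\sum_{r=1}^m\int_0^{a_r}(a_r-x)\,g(dx,t_r)\Big) \tag{10}$$

*in measure on $(0,T)^m$. Consequently, the sweep statistics determine the law of $g$ on $(0,L)\times(0,T)$. The somatic constants, the reversal potentials, the noise law and the tree beyond the trunk need not be known.*

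*If $g_E$ and $g_I$ are carried by two known disjoint Borel subsets of the dendrite, their joint law on $(0,L)\times(0,T)$ is determined.*

*Proof.* By (4), the vector of readouts is $\mathbf A\alpha+\boldsymbol\beta$. Order the windows by time. Causality makes $\mathbf A$ block triangular, with diagonal blocks $A_n(a_r,t_r)$.

For each realization, the set of $\alpha$ that is sent into the unit cube has volume $1/\det\mathbf A$, whatever $\boldsymbol\beta$ is. The law of $(\mathbf A,\boldsymbol\beta)$ does not depend on $\alpha$, so Tonelli's theorem gives

$$\mathcal V_n=\mathbb E\prod_{r=1}^m\frac1{\det A_n(a_r,t_r)}.$$

Proposition 2 and dominated convergence now give (10).

Integrating the limit over products of intervals gives every mixed moment of the variables

$$\int_\Delta e^{X(a,t)}dt,\qquad 0<a<L,\quad \Delta\subset(0,T)\text{ an interval}.$$

These variables are bounded, so their moments determine their joint law. Those with rational $a$ and rational endpoints determine $X$ measurably, because $X$ is continuous in $a$. By (9) they determine $g$. Restricting $g$ to the two given sets proves the last assertion. ∎

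Proposition 1(b) shows that the last assertion needs some hypothesis that separates the two types. Without one, their mean somatic contributions can still be separated.

To see this, take a ball-and-stick neuron with no point conductance at its tip, known reversal potentials, trials starting at rest and noise of mean zero. Put $B_q(h)=\mathbb E\iint e^tz\,g_q(dx,t)\,dt$. Theorem 1 determines $B_E+B_I$, and by (7) the mean sweep at $V=0$ is $\varepsilon_EB_E+\varepsilon_IB_I$. Both components of the mean intercept follow, without the change of reversal potential used in [6].

### Proof of the determinant formula

Shift time so that the window is $(-\delta,\delta)$. Fix equally spaced points $a<b_0<b_1<b_2<b_3<L$. Choose a smooth cutoff $0\le\chi\le1$ that equals one on $[0,b_2]$ and is supported in $[0,b_3)$. Positive constants $C,c$, and constants in $O(\cdot)$, depend only on $a,L,M$.

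*Step 1. Reduction to a harmonic oscillator.* Put $\bar d=\min(d,b_3)$ and

$$t=\delta\tanh\tau,\qquad\sigma=\sqrt\delta\,\operatorname{sech}\tau,\qquad\xi=\frac x\sigma,\qquad\Theta=\frac{\bar d^{\,2}\,t}{4(\delta^2-t^2)}.$$

Then $dt=\sigma^2d\tau$ and $\sigma^2\le\delta$. Direct differentiation gives

$$\Theta_t-\Theta_x^2\ \ge\ \frac{\bar d^{\,2}}{4\sigma^4}\ \ge\ \Theta_x^2. \tag{11}$$

On $x<b_3$, the Appell substitution $u=\sigma^{-1/2}e^\Theta\psi(\xi,\tau)$ turns the forward equation in (3) into $\psi_\tau+H\psi+W\psi=0$, where

$$H=-\partial_\xi^2+\frac{\xi^2}4,\qquad\langle W\psi,\zeta\rangle=\sigma\int_{(0,L)}\psi(x/\sigma)\,\zeta(x/\sigma)\,g(dx,t).$$

On the half-line with a Dirichlet condition, $H$ has eigenvalues $\mu_l=2l+\frac32$, $l\ge0$. Its orthonormal eigenfunctions $\phi_l$ are rescaled odd Hermite functions. They satisfy $\sup\phi_l^2\le C(l+1)^{-1/6}$ [18, Lemma 1.5.2].

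Write $\psi_l=\langle\psi,\phi_l\rangle$. For a fixed $k$, put

$$\|\psi\|_*^2=\sum_l(1+|l-k|)\,\psi_l^2.$$

The Cauchy–Schwarz inequality gives $\sup\psi^2\le C(k+1)^{-1/6}\log(k+2)\,\|\psi\|_*^2$. Therefore

$$|\langle W\psi,\zeta\rangle|\le\kappa_k\operatorname{sech}\tau\,\|\psi\|_*\|\zeta\|_*,\qquad\kappa_k=C\sqrt\delta\,(k+1)^{-1/6}\log(k+2). \tag{12}$$

In particular, $\max_k\kappa_k\to0$ as $n\to\infty$.

*Step 2. Choice of waveforms.* Fix $n$ and put $\epsilon=\delta^2/\sqrt n$. Consider $\psi_\tau+H\psi=0$ for $-1<\tau<0$, with zero initial state and boundary value $p\in C_c^\infty(-1,0)$. Its coefficients obey

$$\psi_l'=-\mu_l\psi_l+\phi_l'(0)\,p.$$

If $\zeta$ is orthogonal to every final state, then $\sum_l\zeta_l\phi_l'(0)e^{\mu_l\tau}=0$ on $(-1,0)$. Up to a nonzero factor this is a power series in $e^{2\tau}$, and $\phi_l'(0)\ne0$, so $\zeta=0$. The final states are therefore dense. For each $j<n$, choose $p_j$ whose solution $\psi^{(j)}$ ends within $\epsilon/2$ of $\phi_j$. These solutions are bounded in $H^1$, and hence bounded.

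For a number $S\ge n$ to be chosen, set

$$f_j(t)=\sigma^{-1/2}p_j(\tau+S),\qquad h_i(t)=e^{2\mu_iS}f_i(-t),\qquad t_\pm=\pm\delta\tanh S.$$

Let $u_j$ be the forward solution with boundary value $f_j$. Let $z_i$ be the backward solution with boundary value $f_i(-t)$. By (5), the entries of $A_n$ are

$$A_{ij}=e^{2\mu_iS}\langle z_i(t_+),u_j(t_+)\rangle.$$

Put $e_j=\chi\,\sigma^{-1/2}\phi_j(x/\sigma)$, evaluated at $\sigma=\sigma(S)$. We claim that for large $S$, uniformly in $g$ and $j<n$,

$$\|e^{-\Theta}u_j(t_-)-e_j\|\le\epsilon,\qquad\|e^{\Theta}z_j(t_+)-e_j\|\le\epsilon,\qquad\|\phi_j\|_{L^2(\xi>b_0/\sigma(S))}\le\epsilon. \tag{13}$$

The third bound is immediate, and the second follows from the first by time reversal.

For the first, put $\hat u=\sigma^{-1/2}e^\Theta\psi^{(j)}(x/\sigma,\tau+S)$ and $r=e^{-\Theta}(u_j-\chi\hat u)$. This function vanishes at the soma and at $\tau=-S-1$. From (8), (11) and $g\ge0$,

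$$\frac12\frac d{dt}\|r\|^2\le\frac14\int(\chi e^{-\Theta}\hat u)^2dg+\|r\|\,\big\|e^{-\Theta}(2\chi'\hat u_x+\chi''\hat u)\big\|.$$

Over $-S-1<\tau<-S$, the time integral of the first term is at most $M\sup|\psi^{(j)}|^2\int\sigma\,d\tau$. The time integral of the last norm is at most $C\int\|\psi^{(j)}\|_{H^1(\xi>b_2/\sigma)}d\tau$. Both tend to zero as $S\to\infty$. This proves (13), and we now fix $S$.

*Step 3. The distal dendrite is negligible.* Fix $k<n$ and $\alpha\in\mathbb R^{k+1}$. For $t_-\le t\le t_+$, define

$$u=\sum_{j\le k}\alpha_ju_j,\qquad w=e^{\mu_k(\tau+S)-\Theta}u,\qquad\psi(\xi,\tau)=\sigma^{1/2}(\chi w)(\sigma\xi,t),$$

and let $Q=\sup_{|\tau|\le S}\|\psi(\tau)\|$. Then $\psi(0,\tau)=0$ and

$$\psi_\tau+(H-\mu_k)\psi+W\psi=F,\qquad\|F\|=\sigma^2\big\|2\chi'(w_x+\Theta_xw)+\chi''w\big\|. \tag{14}$$

By (13), $\psi(-S)$ is within $2\delta^2|\alpha|$ of $\sum_j\alpha_j\phi_j$. For large $n$ it follows that

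$$|\alpha|\le2Q,\qquad\Big\|\psi(-S)-\sum_j\alpha_j\phi_j\Big\|+\|w(t_-)\|_{L^2(d>b_0)}\le C\delta^2Q. \tag{15}$$

Let $(b',b'')$ be $(b_0,b_1)$ or $(b_1,b_2)$. Take a cutoff $\eta$ that is zero for $d\le b'$ and one for $d\ge b''$. Since $\mu_k\le2n$, we have $\mu_k/\sigma^2\le a^2/(4\sigma^4)$. Because $b_0>a$, (11) and Young's inequality give

$$\eta^2\Big(\frac{\mu_k}{\sigma^2}-\Theta_t\Big)+(\eta_x-\eta\Theta_x)^2\le-c\,\sigma^{-4}\eta^2+C\eta_x^2.$$

Apply (8) with $\rho=\eta\,e^{\mu_k(\tau+S)-\Theta}$ and discard the nonnegative conductance term. This gives

$$\sup_t\|w\|^2_{L^2(d>b'')}+\iint_{d>b''}\big(w_x^2+\sigma^{-4}w^2\big)\le C\|w(t_-)\|^2_{L^2(d>b')}+C\iint_{b'<d<b''}w^2 .$$

For the first pair, the right side is at most $C\delta Q^2$, because the time interval has length at most $2\delta$. For the second pair, this bound and $\sigma^4\le\delta^2$ make the right side at most $C\delta^3Q^2$. Using $|\Theta_x|\le C\sigma^{-2}$ and the Cauchy–Schwarz inequality in $t$, we obtain

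$$\|w(t_+)\|\le CQ,\qquad\int_{-S}^S\|F\|\,d\tau\le C\delta^2Q. \tag{16}$$

*Step 4. Ratios of successive minors.* Suppose now that $\sum_{j\le k}A_{ij}\alpha_j=0$ for all $i<k$. By (13) and (16),

$$\psi_i(S)=\langle e_i,w(t_+)\rangle=e^{2(\mu_k-\mu_i)S}\sum_{j\le k}A_{ij}\alpha_j+O(\epsilon Q),\qquad i\le k. \tag{17}$$

Let $\psi^-$ and $\psi^+$ be the parts of $\psi$ in the modes $l<k$ and $l>k$, and let $\psi^\perp=\psi^-+\psi^+$. Equations (15) and (17) give

$$\|\psi^+(-S)\|+\|\psi^-(S)\|\le C\delta^2Q.$$

From (14),

$$\pm\frac12\frac d{d\tau}\|\psi^\pm\|^2+2\sum_{\pm(l-k)>0}|l-k|\,\psi_l^2=\pm\langle F-W\psi,\psi^\pm\rangle.$$

Integrate the upper identity forward from $-S$ and the lower one backward from $S$. Put

$$D^2=\sup_\tau\|\psi^\perp\|^2+\int_{-S}^S\|\psi^\perp\|_*^2\,d\tau .$$

Since $\|\psi\|_*\le Q+\|\psi^\perp\|_*$, the bounds (12) and (16) yield

$$D^2\le C\big(\delta^4Q^2+\kappa_k(Q+D)D+\delta^2QD\big).$$

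Thus $D\le C(\kappa_k+\delta^2)Q$ for large $n$, uniformly in $k$.

The remaining mode satisfies

$$\psi_k(\tau)=\alpha_k-\int_{-S}^\tau\langle W\psi,\phi_k\rangle\,d\tau'+O(\delta^2Q). \tag{18}$$

By (12), $\sup|\psi_k-\alpha_k|\le C(\kappa_k+\delta^2)Q$. Since $Q\le\sup|\psi_k|+D$, we conclude that $Q\le2|\alpha_k|$ for large $n$.

If $\alpha_k=0$, this and (15) force $\alpha=0$. Hence the leading $k\times k$ block $A^{(k)}$ of $A_n$ is invertible, and there is a solution with $\alpha_k=1$. For that solution, the Schur complement formula gives

$$\sum_{j\le k}A_{kj}\alpha_j=\frac{\det A^{(k+1)}}{\det A^{(k)}},$$

with the convention $\det A^{(0)}=1$. Replacing $\psi$ by $\phi_k$ in the integral in (18) costs $O(\kappa_k(\kappa_k+\delta^2))$. Together with (17), this gives

$$\frac{\det A^{(k+1)}}{\det A^{(k)}}=1-\int_{-S}^S\langle W\phi_k,\phi_k\rangle\,d\tau+O(\kappa_k^2+\delta^2). \tag{19}$$

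*Step 5. Summation.* The integral in (19) is $O(\kappa_k)$, so every ratio is positive. Also,

$$\sum_{k<n}(\kappa_k^2+\delta^2)=O(n^{-1/3}\log^2n).$$

Take logarithms, sum over $k$, and restore the center $t$ of the window. With $y=\tanh\tau$,

$$\log\det A_n(a,t)=-\int_{-1}^1\!\int_{(0,L)}\omega_n(x,y)\,g(dx,t+\delta y)\,dy+O(n^{-1/3}\log^2n), \tag{20}$$

where

$$\omega_n=\mathbf 1_{|y|<\tanh S}\;\frac\delta\sigma\,R_n\Big(\frac x\sigma\Big),\qquad R_n=\sum_{k<n}\phi_k^2,\qquad\sigma^2=\delta(1-y^2).$$

A unit vector $\zeta$ in the span of $\phi_0,\dots,\phi_{n-1}$ satisfies $\sup\zeta^2\le2\|\zeta'\|\le2\sqrt{2n}$. Hence $R_n\le2\sqrt{2n}$ and $0\le\omega_n\le C(1-y^2)^{-1/2}$. This proves the uniform bound on $\log\det A_n$.

To find the limit of $\omega_n$, we use Mehler's formula [18] in the form

$$\sum_ke^{-\theta\mu_k}\phi_k(\xi)^2=\frac{e^{-\frac12\xi^2\tanh(\theta/2)}-e^{-\frac12\xi^2\coth(\theta/2)}}{\sqrt{4\pi\sinh\theta}}.$$

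Fix $s>0$ and take $\xi=s\sqrt{8n}$. Consider the measure with mass $n^{-1/2}\phi_k(\xi)^2$ at each point $\mu_k/n$. Its Laplace transform tends to $(4\pi\theta)^{-1/2}e^{-2\theta s^2}$. This is the transform of the measure with continuous distribution function $\lambda\mapsto\pi^{-1}(\lambda-2s^2)_+^{1/2}$. The continuity theorem for Laplace transforms, applied at $\lambda=2$, gives

$$n^{-1/2}R_n\big(s\sqrt{8n}\big)\to\frac{\sqrt2}\pi(1-s^2)_+^{1/2}.$$

Therefore, for every $x>0$ and $|y|<1$,

$$\omega_n(x,y)\to\omega(x,y)=\frac{\big(a^2(1-y^2)-x^2\big)_+^{1/2}}{2\pi(1-y^2)},\qquad\int_{-1}^1\omega(x,y)\,dy=\frac{(a-x)_+}2.$$

Let $\bar g=\int_0^Tg(\cdot,t)\,dt$, a finite measure. Replacing $\omega_n$ by $\omega$ in (20) changes it, in $L^1(dt)$, by at most $\iint|\omega_n-\omega|\,\bar g(dx)\,dy$. This tends to zero by dominated convergence. The shift $\delta y$ can then be removed, by continuity of translation in $L^1(dt)$ and dominated convergence in $y$. What remains is $-X(a,t)$. This proves Proposition 2. ∎

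### Branched dendrites and the type of each synapse

We now allow any tree, including several primary dendrites, with finitely many synapses:

$$g=\sum_{j=1}^Ng_j(t)\,\delta_{x_j},\qquad0<d_1<\dots<d_N,\qquad d_j=d(x_j). \tag{21}$$

Site $j$ has a fixed, unknown reversal potential $\varepsilon_j$. Some condition on the sites is necessary, since exchanging the inputs to two identical sister branches changes no sweep.

**Theorem 2.** *In the model of the Methods, let the tree, the somatic constants and the sites in (21) be known.*

*(a) The sweep statistics determine the joint law of $g_1,\dots,g_N$.*

*(b) Suppose also that trials start at rest and the noise has mean zero. Suppose that, for some $p$, $\int_0^t\mathbb Eg_j\ge t^p$ for all $j$ and all small $t$. Then every $\varepsilon_j$ is determined, and hence so is the joint law of the local excitatory and inhibitory conductances.*

*For the ball-and-stick neuron, the number and positions of the sites need not be known.*

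The onset condition in (b) holds for double-exponential synapses of fixed strength whenever the time of the first event has a density bounded below near zero.

*Proof. Step 1. Static profiles.* For $\lambda\ge2$ and $\gamma\in\{0,M\}$, let $Z_\gamma$ solve

$$Z''=\lambda^2Z+\gamma\sum_j\delta_{x_j}Z,\qquad Z(o)=1,$$

on the tree. Then $0<Z_\gamma\le1$. With constants now depending on the tree and the sites, but not on $\lambda$,

$$c\,e^{-\lambda d}\le Z_\gamma\le C\,e^{-\lambda d}. \tag{22}$$

To see this, count the sites as vertices. On each edge, $Z_\gamma$ is proportional to $\cosh\lambda s+\vartheta\sinh\lambda s$, where $s$ is the distance to the distal end and $\vartheta\ge0$. The ratio $|Z'|/(\lambda Z)$ at the proximal end is at most $\max(1,\vartheta)$. Conservation of current expresses $\vartheta$ as a weighted sum of these ratios over the daughter edges, plus $O(\gamma/\lambda)$. Induction from the tips bounds every $\vartheta$, and (22) follows.

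*Step 2. Isolation of the next site.* Fix $0\le J<N$, and let $\tilde g$ retain only the sites $j\le J$. For $\eta\in C_c^\infty(0,T)$, take $f=e^{\lambda^2t}\eta$ and $h=e^{-\lambda^2t}\eta$. We claim that, uniformly in $g$,

$$\frac{K_{\tilde g}(h,f)-K_g(h,f)}{Z_0(x_{J+1})^2}\longrightarrow\int g_{J+1}\,\eta^2\,dt\qquad(\lambda\to\infty). \tag{23}$$

Write $u=e^{\lambda^2t}(\eta Z_0+r)$. The remainder has zero initial and somatic values, and

$$r_t=r_{xx}-\lambda^2r-gr-\eta'Z_0-g\eta Z_0.$$

Use (8) with $\rho=e^{(\lambda-1)d}$. Since $\rho Z_0\le C$, Young's inequality gives

$$\frac12\frac d{dt}\|\rho r\|^2+\|(\rho r)_x\|^2+(2\lambda-2)\|\rho r\|^2\le C_\eta.$$

Also $\sup_x(\rho r)^2\le C\|\rho r\|\,\|(\rho r)_x\|$. By (22), therefore,

$$\int_0^T\sup_x|r/Z_0|^2\,dt\le C_\eta\lambda^{-1/2}.$$

The same estimate holds for the remainder in $\tilde z=e^{-\lambda^2t}(\eta Z_0+\tilde r)$. Insert both expressions in (6). After division by $Z_0(x_{J+1})^2$, each site $j>J+1$ contributes $O(e^{-2\lambda(d_j-d_{J+1})})$. This proves (23).

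*Step 3. Induction over the sites.* A *product of order $J$* is a finite product $\prod_iF_i$, attached to disjoint open time intervals $\Delta_i$, in which each factor is one of the following:

- a response $K_g(h_i,f_i)$ with $f_i,h_i\in C_c^\infty(\Delta_i)$;
- a bounded measurable function of $(g_1,\dots,g_J)$ restricted to $\Delta_i$.

We show by induction on $J$ that the expectation of every such product is determined.

For $J=0$, factors of the second kind are constants. Apply the command $s\sum_j\alpha_jf_j$, divide the sweep by $s$, and let $s\to\infty$. This removes $\beta$ and determines the law of the bounded vector $\big(\sum_j\alpha_jK_g(h_i,f_j)\big)_i$. Hence it determines the polynomial

$$\alpha\mapsto\mathbb E\prod_i\sum_j\alpha_jK_g(h_i,f_j).$$

By causality, the matrix $[K_g(h_i,f_j)]$ is triangular. The coefficient of $\prod_j\alpha_j$ is therefore $\mathbb E\prod_iK_g(h_i,f_i)$.

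Assume the claim for $J$. For $\eta$ supported in $\Delta_i$, both terms in the numerator of (23) are permitted factors. By uniform convergence, we may also use $\int g_{J+1}\eta^2$ in any number of positions. By bounded convergence, we may then use $\int_{\Delta_i}g_{J+1}$.

Next consider a monomial in the variables $\int_\Delta g_j$, with $j\le J+1$ and intervals $\Delta\subset\Delta_i$. Partition $\Delta_i$ into cells of length at most $\ell$, compatibly with all endpoints, and expand the monomial. The terms in which two factors share a cell sum to $O(\ell)$. Every other term is a product of permitted factors on disjoint intervals. Letting $\ell\to0$ shows that such monomials may be used in any positions.

The functional monotone class theorem, applied in one position at a time, extends this to all bounded measurable functions of $(g_1,\dots,g_{J+1})$ on $\Delta_i$. This completes the induction. Taking $J=N$ and the single interval $(0,T)$ proves (a).

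*Step 4. Reversal potentials.* As in (7), the mean sweep at $V=0$ is $\sum_j\varepsilon_jB_j(h)$, where

$$B_j(h)=\mathbb E\int_0^Te^tg_j(t)\,z(x_j,t)\,dt.$$

By (a), each $B_j$ is known. It suffices to show that these functionals are linearly independent.

Take $h=e^{-\lambda^2t}\eta$, where $0\le\eta\le1$ is smooth, equals one on $[0,T/2]$ and vanishes near $T$. A linear relation among the $B_j$ extends to this $h$. Indeed, cutting $h$ off near $t=0$ changes the bounded function $z$ only near $t=0$.

The comparison principle gives $z\ge0$ and

$$e^{-\lambda^2t}Z_M-e^{-\lambda^2T/2}\le z\le e^{-\lambda^2t}Z_0.$$

For the lower bound on $B_j$, keep only $0<t<\lambda^{-2}$. By (22) and the onset condition, for large $\lambda$,

$$c\,\lambda^{-2p}e^{-\lambda d_j}\le B_j(h)\le C\,e^{-\lambda d_j}.$$

In any nontrivial linear relation, the most proximal term would dominate as $\lambda\to\infty$. No such relation exists, which proves (b).

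Finally, distinct points of a ball-and-stick dendrite have distinct distances from the soma. Given two models with the same sweep statistics, apply (a) to the union of their sites. They then have the same active sites and the same conductance law, and (b) applies to those sites. ∎

## Discussion

The analysis in [6] traced the failure of the traditional method to the interaction between the clamp and the synaptic current. We have shown that this interaction carries enough information to recover the law of the local conductance, even when the input never repeats. This holds for arbitrary bounded input on a single trunk, and for finitely many synapses at distinct distances on a known tree. When the two types of synapse occupy separate sites that are known or identified by Theorem 2(b), the recovered law includes every correlation between excitation and inhibition, across positions and time lags. Proposition 1(c) shows that averaging the sweeps first can lose even the mean.

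Several classical ideas enter the proof. Proposition 2 with (9) is a time-dependent analogue of Dyson's determinant form of the Gelfand–Levitan reconstruction [19]. It is suggested by the Karlin–McGregor formula [20], which expresses such determinants through nonintersecting diffusion paths. In that picture, $n$ paths leaving the soma push one another out to distance $a$, and $(a-x)_+/2$ is their limiting occupation density. The oscillator coordinates are those of parabolic Carleman estimates [21]. Recovering a law by varying the input is the principle of random coefficient regression [22], and the volume identity is the change of variables behind the Kac–Rice formula.

The results concern exact identifiability. The waveforms become very brief as $n$ grows, we place no bound on their amplitude, and we expect a direct implementation of (10) to need very many trials. Voltage-gated channels and series resistance are outside the model. Distributed conductance beyond the first branch point, or on several primary dendrites, is not covered. Useful error bounds for finitely many trials with commands of physiological size remain to be found.
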